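# Economic Equilibria on Affine Networks: A Short Proof via One Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asmuth, Eaves and Peterson showed that Lemke's algorithm finds an equilibrium of an affine multicommodity network, or proves that there is none, when the node matrices are positive semi-definite and the link matrices are copositive plus. A short, self-contained proof is given, with degeneracy resolved by the usual lexicographic rule. A single inequality compares the algorithm's final ray with an arbitrary shipment plan and yields the certificate of infeasibility directly.

**Key words.** Copositive plus matrices, economic equilibria, Lemke's algorithm, linear complementarity, multicommodity networks.

**Contents.** 1. Introduction. 2. The model. 3. A linear complementarity formulation. 4. The main results. 5. Proofs. References.

## 1. Introduction

Takayama and Judge [12] treated affine spatial equilibria by quadratic programming. Asmuth, Eaves and Peterson [1] applied Lemke's algorithm to the equilibrium conditions themselves. They prove their main theorem by checking that a certain matrix $M$ is copositive plus and then citing Lemke's theorem [8, 6]. That citation carries most of the work. Indeed, Lemke's theorem is the special case of one link with zero node data. It is not assumed here.

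The simplest complete route known to me is the standard one; see [3], [4, Section 4.4] and [11, Chapter 2]. Suppose that the algorithm, applied to $w=Mz+v$, ends on a ray with direction $y$. Complementarity gives orthogonality relations involving the ray's endpoint and direction. From these one derives in turn

$$\langle y,My\rangle=0,\qquad (M+M^T)y=0,\qquad M^Ty\le0,\qquad \langle y,v\rangle<0,$$

and the last two relations are combined to prove infeasibility.

The proof below needs none of these four intermediate statements. It views the final ray as a half-line of equilibria under fixed positive tolls, compares it with an arbitrary shipment plan, and reads infeasibility from the slope of one affine function. It also dispenses with proving that $M$, or any positive semi-definite matrix, is copositive plus. The perturbation that resolves degeneracy supplies the required strict inequality, so it never has to be removed from the ray.

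The theorems are those of [1], and the argument that the pivots do not cycle is Lemke's. Comparison with an arbitrary point is Minty's device for monotone maps [10]; for unbounded directions of pseudomonotone problems, see Crouzeix [5]. Comparison with the zero plan is the familiar calculation for copositive matrices [4]. Related work includes Cottle [2] and Mangasarian [9] on unbounded solution sets, and Evers [7] on sums of positive semi-definite and copositive matrices. What is contributed here is the observation that Minty's device settles the copositive plus case without monotonicity. It only needs a quadratic form that is bounded below on each half-line parallel to the ray.

Sections 2 and 3 recall the model and its complementarity form. Section 4 specifies the algorithm and states the main theorem and its two companions, one of which needs a hypothesis missing from its statement in [1]. Section 5 gives the proofs, using only the elementary description of vertices and edges by bases.

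## 2. The model

Finitely many commodities move on a finite directed graph without loops. Link $s$ has a shipment vector $z^s$ and a transport price vector $p^s$. Node $i$ has an excess supply vector $q_i$ and a price vector $p_i$. Each vector has one component per commodity.

An *economic equilibrium* is a choice of these vectors such that, for every node $i$,

$$q_i=\sum_{s\text{ out of }i}z^s-\sum_{s\text{ into }i}z^s,\qquad p_i=A_iq_i+a_i, \tag{1a}$$

and, for every link $s$, say from $i$ to $j$,

$$p^s=A^sz^s+a^s, \tag{1b}$$

$$z^s\ge0,\qquad w^s:=p_i+p^s-p_j\ge0,\qquad \langle z^s,w^s\rangle=0. \tag{1c}$$

Condition (1c) says that no shipment offers a profit and that every shipment made breaks even.

The matrices $A_i,A^s$ and the vectors $a_i,a^s$ are given, and no symmetry is assumed. A square matrix $N$ is

- *positive semi-definite* if $\langle h,Nh\rangle\ge0$ for all $h$, and *positive definite* if the inequality is strict for $h\neq0$;
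- *copositive* if $\langle h,Nh\rangle\ge0$ for all $h\ge0$, and *strictly copositive* if the inequality is strict for all such $h\ne0$;
- *copositive plus* if it is copositive and $(N+N^T)h=0$ whenever $h\ge0$ and $\langle h,Nh\rangle=0$.

Vector inequalities, including strict ones, hold in every component.

## 3. A linear complementarity formulation

Stack the $z^s$ and the $w^s$ into vectors $z,w\in\mathbb R^n$. Define matrices $B^s$ and $B_i$ by $B^sz=z^s$ and $B_iz=q_i$, with $q_i$ as in (1a). The vector $B_i^Tp_i$ places $p_i$ on the links leaving $i$ and $-p_i$ on those entering $i$. Hence

$$w=\sum_s(B^s)^Tp^s+\sum_iB_i^Tp_i=Mz+v,$$

where

$$M=\sum_s(B^s)^TA^sB^s+\sum_iB_i^TA_iB_i,\qquad v=\sum_s(B^s)^Ta^s+\sum_iB_i^Ta_i. \tag{2}$$

The quadratic form of $M$ is therefore

$$Q(h):=\langle h,Mh\rangle=\sum_s\langle h^s,A^sh^s\rangle+\sum_i\langle B_ih,A_iB_ih\rangle. \tag{3}$$

Since $z$ determines all other variables, equilibria correspond exactly to solutions of

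$$z\ge0,\qquad w=Mz+v\ge0,\qquad \langle z,w\rangle=0. \tag{4}$$

## 4. The main results

If $v\ge0$, Lemke's algorithm returns $z=0$. Otherwise fix any $e\ge0$ with $e_k>0$ wherever $v_k<0$. This allows both the zero-one vector used in [1] and every positive vector. The algorithm moves on the polyhedron

$$w=Mz+v+\delta+\theta e,\qquad z,w\ge0,\quad\theta\ge0, \tag{5}$$

where $\theta$ is a scalar variable and $\delta=(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)>0$.

To choose $\varepsilon$, consider any basis matrix $C$ formed from the columns of $[I,-M,-e]$. The basic values $C^{-1}(v+\delta)$ are nonzero polynomials in $\varepsilon$, because $C^{-1}$ has no zero row. Take $\varepsilon>0$ smaller than every positive root of these finitely many polynomials. Then every feasible basis satisfies

$$C^{-1}(v+\delta)>0\qquad\text{and}\qquad C^{-1}v\ge0. \tag{6}$$

In particular, the ratio test has no ties. This is the usual lexicographic rule, which in practice treats $\varepsilon$ symbolically.

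The points of (5) with $z=0$ form the *initial ray*. The algorithm lowers $\theta$ along it until some $w_k$ reaches zero. This happens at $\theta>0$, since $v\not\ge0$ makes the basis $I$ infeasible by (6). Thus $\theta$ replaces $w_k$ in the basis.

Call $z_k$ and $w_k$ *partners*. Each further pivot raises the partner of the variable that has just left the basis, which preserves $\langle z,w\rangle=0$. There are two ways to stop.

- If $\theta$ leaves the basis, the values $C^{-1}v$ solve (4), by (6), and are returned.
- If the entering variable can grow without bound, the algorithm ends on a *final ray*.

One may also stop with a solution as soon as the unperturbed value of $\theta$ is zero. This does not affect the results.

**Theorem 1.** Let every $A_i$ be positive semi-definite and every $A^s$ copositive plus. After finitely many pivots, Lemke's algorithm either returns an equilibrium or ends on a ray whose $z$-direction $y\ge0$ satisfies

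$$\langle y,Mx+v\rangle<0\qquad\text{for all }x\ge0. \tag{7}$$

In the second case no $x\ge0$ has $Mx+v\ge0$, so there is no equilibrium.

Condition (7) includes the certificate used in [1]. Setting $x=0$ gives $\langle y,v\rangle<0$, and letting each component of $x$ grow gives $M^Ty\le0$. Then $0\le Q(y)=\langle M^Ty,y\rangle\le0$.

**Theorem 2.** Let every $A_i$ be positive semi-definite and every $A^s$ strictly copositive. Then Lemke's algorithm returns an equilibrium.

**Theorem 3.** Let every $A_i$ be positive definite and every $A^s$ copositive. Suppose, for each link $s$, that $\langle h,a^s\rangle\ge0$ whenever $h\ge0$ and $\langle h,A^sh\rangle=0$. Then Lemke's algorithm returns an equilibrium.

The discussion paper [1] states Theorem 3 without a copositivity hypothesis, although its proof takes each $A^s$ to be copositive plus. The version above covers that reading, and the hypothesis cannot simply be dropped. For an illustration, take one commodity and one link from node 1 to node 2, with

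$$A_1=A_2=1,\qquad a_1=a_2=0,\qquad A^1=-3,\qquad a^1=-1.$$

All other hypotheses of Theorem 3 hold, but $w=-z-1<0$ for every $z\ge0$.

## 5. Proofs

By (3), the following lemma applies under the hypotheses of each theorem.

**Lemma.** If $M$ is copositive, the algorithm stops after finitely many pivots. If it ends on a ray, the shipments on that ray are $z_\lambda=z_0+\lambda y\ge0$, where $\lambda\ge0$ and $0\ne y\ge0$. Moreover, there is a fixed vector $d>0$ such that

$$Q(z_\lambda-x)+\langle z_\lambda-x,\;Mx+v+d\rangle\le0\qquad\text{for all }x\ge0,\ \lambda\ge0. \tag{8}$$

*Proof.* At a visited vertex with $\theta$ basic, exactly one pair of partners is entirely nonbasic. All basic values are positive, so exactly two edges at that vertex preserve $\langle z,w\rangle=0$, namely those that raise one member of this pair. The algorithm arrives by one and leaves by the other. Since it starts along a ray, the first vertex to be revisited would need a third such edge. Hence no vertex is repeated, the algorithm stops, and a final ray is different from the initial ray.

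At every point of a final ray,

$$0=\langle z,w\rangle=Q(z)+\langle z,v+\delta+\theta e\rangle .$$

For large $\theta$ we have $v+\delta+\theta e>0$, which forces $z=0$ and puts the point on the initial ray. So $\theta$ is bounded on the final ray, and therefore constant. The direction $y$ is nonnegative because $z_\lambda\ge0$ for all $\lambda\ge0$. It is nonzero because otherwise $z$, $\theta$ and $w$ would all be constant.

Put $d=\delta+\theta e>0$. Along the ray $w_\lambda=Mz_\lambda+v+d$, so the left side of (8) equals

$$\langle z_\lambda-x,w_\lambda\rangle=-\langle x,w_\lambda\rangle\le0. \qquad\text{q.e.d.}$$

*Proof of Theorem 1.* Suppose that the algorithm ends on a ray, and fix $x\ge0$. Expand $Q(z_\lambda-x)$ by (3). The node terms are nonnegative. With $g=z_0-x$, the term of link $s$ is

$$\langle g^s,A^sg^s\rangle+\lambda\,\langle g^s,(A^s+(A^s)^T)y^s\rangle+\lambda^2\langle y^s,A^sy^s\rangle .$$

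Since $A^s$ is copositive plus, this polynomial either has a positive coefficient of $\lambda^2$ or is constant. Thus $Q(z_\lambda-x)$ is bounded below in $\lambda$.

The second term of (8) is therefore bounded above for $\lambda\ge0$. It is affine in $\lambda$, so its slope $\langle y,Mx+v+d\rangle$ is at most zero. Hence

$$\langle y,Mx+v\rangle\le-\langle y,d\rangle<0. \qquad\text{q.e.d.}$$

*Proof of Theorem 2.* On a final ray, the coefficient of $\lambda^2$ in (8) would give $Q(y)\le0$. But $0\ne y\ge0$, so (3) and strict copositivity give $Q(y)>0$. q.e.d.

*Proof of Theorem 3.* On a final ray we would again have $Q(y)\le0$, so each of the nonnegative terms of $Q(y)$ in (3) would vanish. The hypotheses then give $B_iy=0$ for every node and $\langle y^s,a^s\rangle\ge0$ for every link. By (2), $\langle y,v\rangle\ge0$, and so $\langle y,v+d\rangle>0$. At $x=0$, the first term of (8) is nonnegative and the second tends to $+\infty$ with $\lambda$, a contradiction. q.e.d.
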